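\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\xs}{x^\star}
\newcommand{\ts}{\theta^\star}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\Gap}{Gap}
\DeclareMathOperator*{\argmin}{argmin}

\title{A Primal Proof of the Local Gap Safe Sphere}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Safe screening accelerates sparse solvers by certifying that some coordinates of the solution are zero. The Gap Safe certificate is a ball that contains the dual solution, and Dantas, Soubies and F\'evotte showed that it remains valid when the dual function is strongly concave on a subset only. We prove their theorem, with the same radius and for an arbitrary subset, from one affine function attached to a primal minimizer. The proof is a chain of three inequalities, one for each hypothesis. It needs no duality theorem, no subdifferential calculus and no optimality condition for the dual problem. The same affine function identifies the dual solution and yields the screening rule in a few lines. The argument also covers non-negativity constraints with arbitrary group norms, for which the original description of the dual feasible set needs a correction.
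\end{abstract}

\section{Introduction}

Most coordinates of the solution of a sparse regression problem are zero, and a solver gains time by discarding them early. Safe screening \citep{ElGhaoui2012} does so without error, by running a test over a region known to contain the dual solution. A standard region is the Gap Safe sphere \citep{Fercoq2015,Ndiaye2017}, whose radius is computed from the duality gap. The main theorem of \citet[Theorem~5]{Dantas2021} states that this sphere is safe as soon as the dual function is strongly concave on a set containing its center and the dual solution. This brings losses such as the Kullback--Leibler divergence within reach. The present paper simplifies the proof of that theorem.

\paragraph{A short survey of existing proofs.}
We know of three routes to the Gap Safe sphere.
1) \citet[Theorem~6]{Ndiaye2017} and \citet[Appendix~B]{Dantas2021} combine strong concavity with two derived facts: the variational inequality at the dual maximizer, which requires a convex feasible set, and weak duality.
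2) \citet[Section~3]{Yamada2021} add two subgradient inequalities for the conjugates of the loss and of the regularizer, obtained from the primal-dual optimality conditions, and then apply weak duality.
3) \citet{Tran2025} obtain a smaller ball from a refined Fenchel--Young inequality, which they derive from the conjugacy between smoothness and strong convexity and from subdifferential inversion.
The last two routes are stated under global assumptions. All three rely on Fenchel--Rockafellar duality to supply the dual solution and to tie it to the primal one. In \citet[Appendix~A]{Dantas2021}, that step also involves an infimal convolution and a sum of subdifferentials.

The third route is the closest to ours. The first inequality of our chain is a local form of the refined Fenchel--Young inequality \citep[Lemma~A.2]{Tran2025}, and the idea of building safe balls on that inequality belongs to those authors. The tangent slope that we use also appears in \citet{Yamada2021}. Behind the chain lies the classical splitting of a duality gap into two Fenchel--Young terms; see \citet[Theorem~1]{Aubin2026} for a recent account. For screening tests that avoid safe regions altogether, see \citet{Herzet2022}. None of these results is invoked below.

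\paragraph{Problem and assumptions.}
Given $A\in\R^{m\times n}$ and $\lambda>0$, we consider
\begin{equation}\label{eq:primal}
\xs\in\argmin_{x\in\cC}\; P_\lambda(x):=F(Ax)+\lambda\Omega(x)
\end{equation}
under the following assumptions.
\begin{itemize}
\item The constraint set $\cC$ is $\R^n$ or $\R^n_+$.
\item $\Omega(x)=\sum_{g\in\cG}\Omega_g(x_g)$, where $\cG$ partitions $\{1,\dots,n\}$ and each $\Omega_g$ is a norm.
\item $F:\R^m\to(-\infty,+\infty]$ is convex. A minimizer $\xs$ exists, and $F$ is finite near $A\xs$ and differentiable at that point.
\end{itemize}
This includes the setting of \citet{Dantas2021}, where $F$ is also separable.

\paragraph{Contributions and outline.}
Section~\ref{sec:screening} attaches an affine function $T$ to $\xs$, and uses it to identify the dual solution and to justify screening. This replaces the duality theory. Section~\ref{sec:main} proves the theorem by placing $T$ between the dual and primal objectives. This replaces the variational inequality and the appeal to weak duality. The final step of the original proof was already short, so the gain lies in what the proof rests on. Section~\ref{sec:cases} checks that the original statement is recovered, corrects its feasible set for general norms, and describes the extent of the simplification.

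\section{Safe Screening from a Primal Minimizer}\label{sec:screening}

\subsection{Notation and Definitions}

We write $\|\cdot\|$ for the Euclidean norm and $\cB(\theta,r)$ for the closed ball with center $\theta$ and radius $r$. The dual function of \eqref{eq:primal} is
\begin{equation}\label{eq:D}
D_\lambda(\theta):=-F^*(-\lambda\theta)=\inf_{z\in\R^m}\;F(z)+\lambda\ip{z}{\theta},
\end{equation}
with $\dom(D_\lambda)=\{D_\lambda>-\infty\}$. The dual feasible set is
\begin{equation}\label{eq:Delta}
\Delta:=\{\theta\in\dom(D_\lambda)\mid \ip{Av}{\theta}\le\Omega(v)\text{ for all }v\in\cC\},
\end{equation}
and $\Gap_\lambda(x,\theta):=P_\lambda(x)-D_\lambda(\theta)$.

Let $A_g$ collect the columns of $A$ in group $g$, and let $\overline\Omega_g$ be the dual norm of $\Omega_g$. Let $\phi$ be the identity if $\cC=\R^n$ and the entry-wise positive part if $\cC=\R^n_+$. \citet{Dantas2021} write the feasible set as
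\[
\Delta_A:=\{\theta\in\dom(D_\lambda)\mid \overline\Omega_g(\phi(A_g^\top\theta))\le1\text{ for all }g\in\cG\}.
\]
For every $v\in\cC$ we have
\begin{equation}\label{eq:holder}
\ip{v_g}{A_g^\top\theta}\le\ip{v_g}{\phi(A_g^\top\theta)}\le\Omega_g(v_g)\,\overline\Omega_g(\phi(A_g^\top\theta)).
\end{equation}
Summing over $g$ shows that $\Delta_A\subseteq\Delta$. The two sets are equal for the usual norms (Section~\ref{ssec:usual}).

\begin{definition}[Strong Concavity on a Set]\label{def:sc}
An affine function $T$ is \emph{tangent} to $D_\lambda$ at $\theta'$ if $T\ge D_\lambda$ on $\R^m$ and $T(\theta')=D_\lambda(\theta')$. For $\alpha>0$, the function $D_\lambda$ is \emph{$\alpha$-strongly concave on} $\cS\subseteq\R^m$ if
\[
D_\lambda(\theta)+\frac\alpha2\|\theta-\theta'\|^2\le T(\theta)
\]
whenever $\theta,\theta'\in\cS$ and $T$ is tangent to $D_\lambda$ at $\theta'$.
\end{definition}

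If $D_\lambda$ is differentiable at $\theta'$, then $T(\theta)=D_\lambda(\theta')+\ip{\nabla D_\lambda(\theta')}{\theta-\theta'}$, because $T-D_\lambda$ is minimal at $\theta'$. The inequality is then exactly the hypothesis used by \citet[Appendix~B]{Dantas2021}. The other common forms of strong concavity imply it too (Appendix~\ref{app:sc}).

\subsection{Dual Solution}

The whole paper rests on the point and the affine function
\begin{equation}\label{eq:T}
\ts:=-\frac1\lambda\nabla F(A\xs),\qquad T(\theta):=F(A\xs)+\lambda\ip{A\xs}{\theta}.
\end{equation}
At $z=A\xs$, the convex function minimized in \eqref{eq:D} has value $T(\theta)$ and gradient $\lambda(\theta-\ts)$. Hence
\begin{equation}\label{eq:below}
D_\lambda(\theta)\le T(\theta)\text{ for all }\theta\in\R^m,\text{ with equality if and only if }\theta=\ts.
\end{equation}
Taking $v=\xs$ in \eqref{eq:Delta} gives
\begin{equation}\label{eq:above}
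T(\theta)\le P_\lambda(\xs)\text{ for all }\theta\in\Delta.
\end{equation}

\begin{proposition}[Dual Solution]\label{prop:dual}
The point $\ts$ is the unique maximizer of $D_\lambda$ over $\Delta$, and $\ip{A\xs}{\ts}=\Omega(\xs)$.
\end{proposition}

\begin{proof}
Let $v\in\cC$ and $t\in(0,1)$. Comparing $\xs$ with the points $\xs+tv$ and $(1-t)\xs$ of $\cC$ gives
\[
0\le F(A\xs+tAv)-F(A\xs)+t\lambda\Omega(v),\qquad
0\le F(A\xs-tA\xs)-F(A\xs)-t\lambda\Omega(\xs).
\]
Dividing by $t\lambda$ and letting $t\downarrow0$, we get $\ip{Av}{\ts}\le\Omega(v)$ and $\ip{A\xs}{\ts}\ge\Omega(\xs)$. Thus $\ip{A\xs}{\ts}=\Omega(\xs)$, so that $D_\lambda(\ts)=T(\ts)=P_\lambda(\xs)$ and $\ts\in\Delta$. Any other $\theta\in\Delta$ has $D_\lambda(\theta)<T(\theta)\le P_\lambda(\xs)$ by \eqref{eq:below} and \eqref{eq:above}.
\end{proof}

\subsection{Screening Rule}

A region is \emph{safe} if it contains $\ts$. The known rule below explains why such regions are useful. It plays no part in Section~\ref{sec:main}, and we include it to show that screening needs no further duality theory.

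\begin{corollary}[Safe Screening Rule]\label{cor:rule}
If $\overline\Omega_g(\phi(A_g^\top\theta))<1$ for every $\theta$ in a safe region, then $\xs_g=0$.
\end{corollary}

\begin{proof}
The numbers $\Omega_h(\xs_h)-\ip{\xs_h}{A_h^\top\ts}$, $h\in\cG$, are non-negative because $\ts\in\Delta$. They sum to zero by Proposition~\ref{prop:dual}, so each one vanishes. Then \eqref{eq:holder} gives $\Omega_g(\xs_g)\le\Omega_g(\xs_g)\,\overline\Omega_g(\phi(A_g^\top\ts))$, which forces $\xs_g=0$.
\end{proof}

\section{Exploiting the Tangent at the Primal Minimizer}\label{sec:main}

We now prove Theorem~5 of \citet{Dantas2021}. The set $\cS$ need not be convex, and the center may be taken in $\Delta\supseteq\Delta_A$.

\begin{theorem}[Local Gap Safe Sphere]\label{thm:main}
Suppose that $\cS\subseteq\R^m$ contains $\ts$ and that $D_\lambda$ is $\alpha_\cS$-strongly concave on $\cS$. If $x\in\dom(P_\lambda)\cap\cC$ and $\theta\in\Delta\cap\cS$, then
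\[
\ts\in\cB(\theta,r),\qquad\text{where }r=\sqrt{\frac{2\Gap_\lambda(x,\theta)}{\alpha_\cS}}.
\]
\end{theorem}

\begin{proof}
By \eqref{eq:below}, $T$ is tangent to $D_\lambda$ at $\ts$. Strong concavity, the feasibility of $\theta$ in the form \eqref{eq:above}, and the minimality of $\xs$ give, in this order,
\begin{equation}\label{eq:chain}
D_\lambda(\theta)+\frac{\alpha_\cS}{2}\|\theta-\ts\|^2\;\le\;T(\theta)\;\le\;P_\lambda(\xs)\;\le\;P_\lambda(x).
\end{equation}
Subtract $D_\lambda(\theta)$.
\end{proof}

This proof never uses that $\ts$ is optimal for the dual problem, or even feasible. Proposition~\ref{prop:dual} only tells us that the point it locates is the dual solution. Likewise, the optimality of $\xs$ enters only through $P_\lambda(\xs)\le P_\lambda(x)$. The same line therefore proves more.

\begin{corollary}\label{cor:sublevel}
Keep $F$ convex, but let $\cC\subseteq\R^n$ be any set and $\Omega:\cC\to\R$ any function. Let $x,w\in\cC$ satisfy $P_\lambda(w)\le P_\lambda(x)<+\infty$, with $F$ differentiable at $Aw$, and put $\theta_w:=-\nabla F(Aw)/\lambda$. If $D_\lambda$ is $\alpha_\cS$-strongly concave on a set $\cS$ containing $\theta_w$, then
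\[
\|\theta-\theta_w\|^2\le\frac{2\Gap_\lambda(x,\theta)}{\alpha_\cS}\qquad\text{for all }\theta\in\Delta\cap\cS.
\]
\end{corollary}

\begin{proof}
Replace $(\xs,\ts)$ by $(w,\theta_w)$ in \eqref{eq:T}--\eqref{eq:chain}.
\end{proof}

For instance, a sphere built at one iteration of a descent method contains the scaled residual $\theta_w$ of every later iterate $w$ for which $\theta_w\in\cS$. Such points are in general not dual maximizers, so the variational inequality of the original proof is not available for them.

\section{Particular Cases}\label{sec:cases}

\citet[Theorem~1]{Dantas2021} describe the dual solution in two ways: as the maximizer of $D_\lambda$ over $\Delta_A$, and by the formula in \eqref{eq:T}. Whenever the two descriptions agree, Theorem~\ref{thm:main} contains their Theorem~5, since $\Delta_A\subseteq\Delta$. We show that they agree for the usual norms. We then show that they can disagree, and that the theorem must in general be read with \eqref{eq:T}.

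\subsection{Usual Norms and Losses}\label{ssec:usual}

\begin{proposition}\label{prop:sets}
Suppose that $\cC=\R^n$, or that $\cC=\R^n_+$ and no $\Omega_g$ increases when entries of its argument are set to zero. Then $\Delta_A=\Delta$, so that $\ts$ is the unique maximizer of $D_\lambda$ over $\Delta_A$.
\end{proposition}

\begin{proof}
Let $\theta\in\Delta$, $g\in\cG$, $u=A_g^\top\theta$ and $w\in\R^{|g|}$. We must show that $\ip{w}{\phi(u)}\le\Omega_g(w)$. If $\cC=\R^n$, this is \eqref{eq:Delta} for a vector supported on $g$. If $\cC=\R^n_+$, let $w'\ge0$ keep the entries of $w$ at which $w_j>0$ and $u_j>0$, and vanish elsewhere. Then $\ip{w}{\phi(u)}\le\ip{w'}{u}\le\Omega_g(w')\le\Omega_g(w)$.
\end{proof}

All $\ell_p$-norms and their positive combinations satisfy this condition. The four losses treated by \citet{Dantas2021} satisfy our assumption on $F$. Indeed, the quadratic and logistic losses are differentiable everywhere. The Kullback--Leibler and $\beta=1.5$ divergences, smoothed by $\epsilon>0$, are differentiable on $(-\epsilon,+\infty)^m$, which contains $A\xs$ because $A$ and $\xs$ are non-negative in those problems.

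\subsection{General Norms with a Non-Negativity Constraint}\label{ssec:general}

Take $m=n=2$, $A=I$, $\lambda=1$, $\cC=\R^2_+$ and a single group, with
\[
F(z)=\tfrac12\|z-y\|^2,\qquad y=(2,-1),\qquad \Omega(x)=|x_1|+|x_1+x_2|.
\]
The dual norm is $\overline\Omega(u)=\max(|u_1-u_2|,|u_2|)$. The function $D_\lambda(\theta)=\frac12\|y\|^2-\frac12\|y-\theta\|^2$ is $1$-strongly concave on $\R^2$. On $\cC$ we have $P_\lambda(x)=\frac52+\frac12\|x\|^2+2x_2$, so $\xs=0$ and $\ts=y$.

A point of $\Delta_A$ with $\theta_2\le0$ has $\theta_1\le1$, and any point with $\theta_2>0$ is at distance more than $1$ from $y$. The maximizer of $D_\lambda$ over $\Delta_A$ is therefore $\tilde\theta=(1,-1)\neq\ts$. Now take $x=0$ and $\theta=(2,1)\in\Delta_A$. Then $\Gap_\lambda(x,\theta)=2$ and $r=2$, while
\[
\|\theta-\ts\|=2=r,\qquad \|\theta-\tilde\theta\|=\sqrt5>r.
\]
So the radius in Theorem~\ref{thm:main} cannot be reduced, and the theorem would be false for $\tilde\theta$. The variational inequality fails at $\tilde\theta$ because $\Delta_A$ is not convex: it misses the midpoint $(\frac32,0)$ of $\theta$ and $\tilde\theta$.

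The remedy is to pose the dual problem over $\Delta$. The spheres and tests of \citet{Dantas2021} remain safe for every group norm, by Theorem~\ref{thm:main} and Corollary~\ref{cor:rule}.

\subsection{Discussion}

The extent of the simplification depends on what is taken for granted.
\begin{itemize}
\item If one starts from problem \eqref{eq:primal} alone, the complete proof consists of \eqref{eq:below}, \eqref{eq:above}, Proposition~\ref{prop:dual} and \eqref{eq:chain}. The only fact it borrows from convex analysis is that a convex function is minimal at a point of differentiability exactly when its gradient vanishes there. The duality theorem, the conjugate of the constrained regularizer and the subdifferential computations all disappear.
\item If the formula for $\ts$ is granted, as it is when \citet{Dantas2021} reach their Theorem~5, then Proposition~\ref{prop:dual} can be skipped. What is saved is the variational inequality, the convexity of the feasible set that it requires, and the appeal to weak duality.
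\item If one assumes a maximizer of $D_\lambda$ over a convex set and wants only the distance bound, with no consequence for $\xs$, the classical argument is about as short as ours. We claim no gain for that statement, which does not by itself justify screening.
\end{itemize}

\section{Conclusion}

A primal minimizer provides a tangent to the dual function, and on the dual feasible set this tangent stays below every primal value. Strong concavity keeps the dual function quadratically below the tangent. Together these two observations give the local Gap Safe sphere with its sharp radius, for every group norm and with or without non-negativity constraints.

\appendix

\section{Other Forms of Strong Concavity}\label{app:sc}

This appendix is needed only where $D_\lambda$ is not differentiable, or if strong concavity is defined by chords. Let $\theta,\theta'\in\cS$ and let $T$ be tangent to $D_\lambda$ at $\theta'$. We may assume that $D_\lambda(\theta)$ is finite. Put $\theta_t=\theta'+t(\theta-\theta')$ for $t\in(0,1)$. Since $T$ is affine,
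\begin{equation}\label{eq:quotient}
T(\theta)=T(\theta')+\frac{T(\theta_t)-T(\theta')}{t}\ge D_\lambda(\theta')+\frac{D_\lambda(\theta_t)-D_\lambda(\theta')}{t}.
\end{equation}

\paragraph{One-sided derivatives.}
On the boundary of $\dom(D_\lambda)$, the expression $\ip{\nabla D_\lambda(\theta')}{\theta-\theta'}$ stands for the one-sided derivative along the segment. This occurs for the Kullback--Leibler divergence when some data entries are zero. Letting $t\downarrow0$ in \eqref{eq:quotient} gives $T(\theta)\ge D_\lambda(\theta')+\ip{\nabla D_\lambda(\theta')}{\theta-\theta'}$. The gradient form of strong concavity thus still implies Definition~\ref{def:sc}.

\paragraph{Chords.}
Suppose that $D_\lambda(\theta_t)\ge(1-t)D_\lambda(\theta')+tD_\lambda(\theta)+\frac\alpha2t(1-t)\|\theta-\theta'\|^2$ for all $t\in(0,1)$. Then \eqref{eq:quotient} gives $T(\theta)\ge D_\lambda(\theta)+\frac\alpha2(1-t)\|\theta-\theta'\|^2$, and Definition~\ref{def:sc} follows as $t\downarrow0$.

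\end{document}
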